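\documentclass{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\newcommand{\dCov}{\operatorname{dCov}}
\newcommand{\dCor}{\operatorname{dCor}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title[Maximum distance covariance with given marginals]{The maximum distance covariance with given marginals: hardness and approximation on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The largest distance covariance compatible with two given marginal distributions on the real line is studied. For the product-moment covariance the corresponding maximum is found by sorting. For distance covariance it is shown that finding the best pairing of two samples of integers, written in binary, is NP-hard, and that recognizing a best pairing is coNP-complete. The maximum for rational samples can nevertheless be approximated to any fixed relative accuracy in polynomial time, however the data are spaced. For marginals with finite means, the better of the two monotone couplings is shown to be within a factor $\sqrt2$ of the maximum, and this factor is sharp. Consequences are drawn for the normalization of distance covariance by its maximum.
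\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The value of a dependence measure is read against the range of values it could have taken. For the product-moment covariance this range has been known since Hoeffding \cite{Hoeffding1940} and Fr\'echet \cite{Frechet1951}. Among all couplings of two distribution functions $F$ and $G$ with finite variances, the covariance is largest for the comonotone coupling $(F^{-1}(U),G^{-1}(U))$ and smallest for the countermonotone coupling $(F^{-1}(U),G^{-1}(1-U))$, where $U$ is uniform on $(0,1)$. For two samples, both extremes are found by sorting.

The \emph{distance covariance} $\dCov(X,Y)$ of Sz\'ekely, Rizzo, and Bakirov \cite{Szekely2007} has the advantage of vanishing only under independence, but its range is less well understood. Distance correlation $\dCor$ divides it by the right-hand side of
\begin{equation}
\label{ineq:cauchy-schwarz}
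    \dCov(X,Y)\le\sqrt{\dCov(X,X)\dCov(Y,Y)},
\end{equation}
a bound that nondegenerate real variables attain only when they are affinely related. Sharp bounds are also known in terms of summaries of the marginals. Lyons \cite{Lyons2013} gave one in terms of mean distances, and Edelmann, Richards, and Vogel \cite{Edelmann2020} maximized $\dCov(X,X)$ for a given variance. \c{C}amk{\i}ran \cite{Camkiran2023} showed that the maximum over all pairs with support diameters at most $\mathcal A$ and $\mathcal B$ is $\frac12\sqrt{\mathcal A\mathcal B}$, and proposed the quotient $J$ of $\dCov$ by this maximum as a measure of dependence. Two-point laws are extremal in all of these results.

We consider the problem that corresponds to the one solved by Hoeffding and Fr\'echet, in which the marginals are known completely. For distribution functions $F,G$ on $\mathbb R$ with finite means, set
\[
    \M(F,G):=\max\{\dCov(X,Y): X\sim F,\ Y\sim G\}.
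\]
For samples $x,y\in\mathbb R^n$ and a permutation $\pi$, let $\dCov_n(x,y_\pi)$ be the usual sample distance covariance of the pairs $(x_i,y_{\pi(i)})$, that is, the distance covariance of their empirical law. Set
\[
    \M_n(x,y):=\max_\pi\dCov_n(x,y_\pi).
\]
As explained in Section~\ref{sec:hardness}, this is the value of $\M$ at the empirical marginals.

One might expect some refinement of sorting to solve the problem. Our main result shows that no polynomial-time rule does so unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}
\label{thm:main}
Let the samples $x,y\in\mathbb Z^n$ be given in binary.
\begin{enumerate}[label=(\roman*)]
    \item Given also a rational number $\tau$, it is NP-complete to decide whether $\M_n^2(x,y)\ge\tau$.
    \item It is coNP-complete to decide whether $\dCov_n(x,y)=\M_n(x,y)$.
\end{enumerate}
\end{theorem}

Our second result shows that the obstruction disappears at any fixed accuracy. It requires no assumption on the tails or spacings of the data.

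\begin{theorem}
\label{thm:scheme}
For each fixed $\delta\in(0,1)$ there is a polynomial-time algorithm that, given $x,y\in\mathbb Q^n$, returns a permutation $\pi$ with
\[
    \dCov_n(x,y_\pi)\ge(1-\delta)\M_n(x,y).
\]
\end{theorem}

Computing $\M_n$ is a quadratic assignment problem. The general problem of this kind is NP-hard \cite{Sahni1976}, and partition problems have been used to prove hardness for structured matrices \cite{Burkard1998}. Those results do not cover the present case, in which both matrices are double-centered distance matrices of points on a line. The closest work known to us is that of Beinert, Heiss, and Steidl \cite{Beinert2023}, who showed that sorting can fail for the uncentered objective arising in the Gromov--Wasserstein problem on the line. The couplings farthest from independence in Wasserstein distance are studied in \cite{Schrott2026,Ansari2026}.

Theorem~\ref{thm:main} is proved in Section~\ref{sec:hardness}. In Section~\ref{sec:approximation} we show that sorting loses a factor of at most $\sqrt2$, that this factor is sharp, and that nothing is lost when both marginals are symmetric. We then prove Theorem~\ref{thm:scheme}. Section~\ref{sec:normalization} applies these results to the quotient of $\dCov$ by $\M$.

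All random variables below are real and have finite means, and a prime on a random variable denotes an independent copy. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^2)$, and $\tv{\cdot}$ for the total variation norm. A \emph{pairing} of two samples is identified with the counting measure $\sum_i\delta_{(x_i,y_{\pi(i)})}$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:hardness}

For a positive measure $\gamma$ on $\mathbb R^2$ with finite first moments and total mass $N$, define
\[
    H_\gamma(s,t):=\gamma\{x\le s,\,y\le t\}-\frac{\gamma\{x\le s\}\,\gamma\{y\le t\}}{N},
    \qquad Q(\gamma):=\|H_\gamma\|^2.
\]
Let $(X,Y)$ have law $\gamma/N$ and marginals $F,G$. Double centering the formula $|x-x'|=\int(1_{x\le s}-1_{x'\le s})^2\,ds$ gives $-2\int(1_{x\le s}-F(s))(1_{x'\le s}-F(s))\,ds$. Since $\dCov^2$ is the expected product of the double-centered distances, we recover the known identity \cite{Bergsma2006}
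\begin{equation}
\label{eq:identity}
    \dCov^2(X,Y)=\frac{4}{N^2}\,Q(\gamma).
\end{equation}
For fixed marginals $H_\gamma$ is affine in $\gamma$, so $Q$ is convex. Birkhoff's theorem then shows that $\M_n$ is the value of $\M$ at the empirical marginals.

In terms of the masses $a,b,c,d$ of the four quadrants at $(s,t)$, we have $H_\gamma(s,t)=(ad-bc)/(a+b+c+d)$. The partial derivatives of this expression are at most $1$ in absolute value. Hence, whether or not the total masses agree,
\begin{equation}
\label{ineq:lipschitz}
    |H_\gamma-H_{\tilde\gamma}|\le\tv{\gamma-\tilde\gamma}.
\end{equation}

The samples in our reduction consist of many copies of a fixed configuration and a few additional values. The fixed configuration forces the additional values to form independent switches with two states each. Changing the state of a switch raises $H$ on a thin horizontal rectangle and lowers it on a thin vertical one. The rectangles of any two switches cross exactly once, with opposite signs, and these crossings encode a partition problem.

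The fixed configuration is the measure of mass $100$ given by
\[
    P_0:=\delta_{(-\eta,1)}+59\,\delta_{(\eta,2)}+20\,\delta_{(2,-\eta)}+5\,\delta_{(9,\eta)}+15\,\delta_{(\Lambda,\Lambda)},
\]
where $0<\eta<1/2$ and $\Lambda>9$. On $[-\eta,9)\times[-\eta,2)$ the function $H_0:=H_{P_0}$ has the following exact values:
\begin{equation}
\label{eq:table}
{\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ccc}
 & s\in[-\eta,\eta) & s\in[\eta,2) & s\in[2,9)\\ \hline
t\in[1,2)        & 0.74  & -14.6 & 0.2\\
t\in[\eta,1)     & -0.25 & -15   & 0\\
t\in[-\eta,\eta) & -0.2  & -12   & 4
\end{array}}
\end{equation}
It equals $12.75$ on $[9,\Lambda)\times[2,\Lambda)$.

\begin{lemma}
\label{lem:base}
If $\eta$ is sufficiently small and $\Lambda$ is then sufficiently large, there is $\kappa>0$ such that every measure $P$ with the marginals of $P_0$ satisfies
\[
    Q(P)\le Q(P_0)-\kappa\tv{P-P_0}.
\]
\end{lemma}

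\begin{proof}
These measures form a transportation polytope, whose vertices are integer tables. We first show that $P_0$ is the unique maximizer among the finitely many integer tables.

Consider those that put mass $15$ at $(\Lambda,\Lambda)$. They all have the same values $H_P(s,t)$ when $s\ge9$ or $t\ge2$. Fix $t\in\{\eta,1\}$, and let $h_2,h_3$ be the last two entries in the corresponding row of \eqref{eq:table}. Put
\[
    u:=P\{x=2,\,y>t\}\in[0,20],\qquad v:=P\{x=9,\,y>t\}\in[0,5].
\]
Up to an error $O(\eta)$, this row contributes
\[
    2(h_2+u+v)^2+7(h_3+v)^2
\]
to $Q(P)$. This convex function of $(u,v)$ has the following values at the corners of its domain:
\[
{\renewcommand{\arraystretch}{1.2}
\begin{array}{l|cccc}
(u,v) & (0,0) & (20,0) & (0,5) & (20,5)\\ \hline
t=1    & 426.6 & 58.6 & 373.6 & 405.6\\
t=\eta & 450   & 50   & 375   & 375
\end{array}}
\]
In both rows its unique maximizer is $(0,0)$, which is the value taken by $P_0$. For small $\eta$ a best table therefore matches the $x$-values $2,9$ with the $y$-values $\pm\eta$, and hence the $x$-values $\pm\eta$ with the $y$-values $1,2$.

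Only two values of $H_P$ remain free, and they determine $P$. The value on $[-\eta,\eta)\times[1,2)$ lies in $[-0.26,0.74]$, and the value on $[2,9)\times[-\eta,\eta)$ lies in $[-1,4]$. Each square is largest only at the upper endpoint, so the best table is $P_0$.

Any integer table with less mass at $(\Lambda,\Lambda)$ has $-2.25\le H_P\le11.75$ on $[9,\Lambda)\times[2,\Lambda)$. This rectangle has area of order $\Lambda^2$, while the rest of the plane contributes $O(\Lambda)$ to $Q$. Such a table is worse than $P_0$ when $\Lambda$ is large.

Thus every other vertex has value at most $Q(P_0)-g$ for some $g>0$. Write $P$ as a convex combination of vertices, with weight $\lambda$ on $P_0$. Then $Q(P)\le Q(P_0)-(1-\lambda)g$ and $\tv{P-P_0}\le200(1-\lambda)$, so we may take $\kappa=g/200$.
\end{proof}

Near $P_0$ the problem is approximately a linear assignment problem with profit
\[
    c(x,y):=\int_0^x\!\!\int_0^y H_0(s,t)\,dt\,ds.
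\]
We analyze it by exhibiting dual potentials. Put
\[
    \alpha(x):=\int_0^xH_0(s,0)\,ds,\qquad \beta(y):=\int_0^yH_0(0,t)\,dt,
\]
so that
\begin{equation}
\label{eq:axes}
    c(x,y)=y\,\alpha(x)\ \text{ if }|y|\le\eta,\qquad
    c(x,y)=x\,\beta(y)\ \text{ if }|x|\le\eta.
\end{equation}
From \eqref{eq:table} we have $\alpha(x)=\beta(x)=-x/5$ for $|x|\le\eta$, and
\begin{equation}
\label{eq:alpha-beta}
    \alpha(x)=4(x-z)\ \text{ on }[2,9],\qquad
    \beta(y)=0.74\,(y-w)\ \text{ on }[1,2],
\end{equation}
where
\[
    z:=8-2.95\,\eta\in(2,9),\qquad w:=1+\frac{25-5\eta}{74}\in(1,2).
\]
For each atom $(x,y)$ of $P_0$ set $\varphi(x):=\psi(y):=c(x,y)/2$. Also set $\varphi(0)=\varphi(z)=\psi(0)=\psi(w)=0$. Wherever $\varphi$ and $\psi$ are defined, write
\[
    r(x,y):=\varphi(x)+\psi(y)-c(x,y).
\]

\begin{lemma}
\label{lem:potentials}
If $\eta$ is sufficiently small and $\Lambda$ is then sufficiently large, $r$ is strictly positive on
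\[
    \{-\eta,0,\eta,2,z,9,\Lambda\}\times\{-\eta,0,\eta,1,w,2,\Lambda\},
\]
except at the five atoms of $P_0$ and at $(0,0)$, $(z,0)$, and $(0,w)$, where it vanishes.
\end{lemma}

\begin{proof}
The stated zeros are immediate. By \eqref{eq:axes} and \eqref{eq:alpha-beta}, the values of $c$ at the first four atoms are $0.25\eta$, $0.49\eta$, $24\eta$, and $4\eta$, up to errors $O(\eta^2)$. Their potentials therefore exceed $\eta/10$.

If $|x|,|y|\le\eta$, then $|c(x,y)|\le\eta^2/5<\eta/10$, so $r>0$ away from $(0,0)$. If $|x|\le\eta$ and $y\in\{1,w,2\}$, then $c(x,y)=0.74\,x(y-w)$ is positive only at the atoms $(-\eta,1)$ and $(\eta,2)$. At every other such point $r\ge\varphi(x)+\psi(y)$, which is positive except at $(0,w)$. The case $x\in\{2,z,9\}$, $|y|\le\eta$ is the same, with $c(x,y)=4y(x-z)$.

For $x\in[2,9]$ and $y\in[1,2]$, the table gives
\[
    c(x,y)=-30+(y-1)\bigl(-29.2+0.2(x-2)\bigr)+O(\eta)<0.
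\]
Finally, $\varphi(\Lambda)=\psi(\Lambda)=6.375\Lambda^2+O(\Lambda)$, whereas $c=O(\Lambda)$ at the listed points with exactly one coordinate equal to $\Lambda$.
\end{proof}

Fix rational $\eta$ and $\Lambda$ for which both lemmas hold. For the rest of this section the constants implied by $O(\cdot)$ are absolute.

We reduce from the NP-complete problem \textsc{Partition} \cite{Karp1972}, which asks whether given positive integers have a signed sum equal to zero. The following form of it is convenient.

\begin{lemma}
\label{lem:partition}
From an instance of \textsc{Partition} one can compute, in polynomial time, a positive integer $A$, integers $a_1,\dots,a_k\in[A,2A]$, and $\sigma^0\in\{\pm1\}^k$ with the following properties. Every signed sum $\sum_i\sigma_ia_i$ is even, $\sum_i\sigma_i^0a_i=2$, and some signed sum vanishes if and only if the instance is solvable.
\end{lemma}

\begin{proof}
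Let the instance be $b_1,\dots,b_l$, with sum $S$, and form the list
\[
    2b_1,\dots,2b_l,\ S+1,\ S+1,\ 2S+2.
\]
The last three entries have signed sums $0$, $\pm(2S+2)$, and $\pm(4S+4)$. Hence all signed sums of the list are even, one of them is $(2S+2)-2S=2$, and zero occurs exactly when the instance is solvable.

Let $A:=6S+5$, which exceeds the sum of the list. Add $A$ to each entry and append $l+3$ copies of $A$. A signed sum of the new list is a signed sum of the old list plus an even multiple of $A$. That multiple must be zero if the total is zero, and it can always be made zero by choosing the signs of the appended entries.
\end{proof}

We now construct the samples. Let $\varepsilon:=\varepsilon_0/k$, where $\varepsilon_0$ is a small positive rational constant. For $1\le i\le k$ put
\[
    q_i:=3i\varepsilon,\qquad e_i:=\frac{\varepsilon a_i}{2A},\qquad p_i^{\pm}:=q_i\pm e_i,
\]
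\[
    z_i:=z-\frac{q_i}{20},\qquad w_i:=w+\frac{10q_i}{37}.
\]
The numbers $p_i^\pm$ lie in $(0,4\varepsilon_0]$ and are at least $\varepsilon$ apart. We take $\varepsilon_0$ small enough that $p_i^\pm<\eta$, $z_i\in(2,9)$, and $w_i\in(1,2)$.

Let $m:=Ck^4$, where the integer constant $C$ is large and is chosen after $\varepsilon_0$. Each sample contains the $100m$ values of the corresponding marginal of $mP_0$. For each $i$ we add
\[
    p_i^-,\ p_i^+,\ z_i\ \text{ to the $x$-sample},\qquad
    -p_i^-,\ -p_i^+,\ w_i\ \text{ to the $y$-sample}.
\]
Thus $n=100m+3k$. Extend the potentials by
\[
    \varphi(p_i^\pm):=\psi(-p_i^\pm):=\frac{(p_i^\pm)^2}{10},\qquad
    \varphi(z_i):=\psi(w_i):=\frac{q_i^2-e_i^2}{10}.
\]
Let $p$ and $\tilde p$ range over the numbers $p_j^\pm$. By \eqref{eq:axes} and \eqref{eq:alpha-beta} we have $c(p,-\tilde p)=p\tilde p/5$ and $c(z_i,-p)=c(p,w_i)=pq_i/5$. Consequently
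\begin{equation}
\label{eq:reduced}
    r(p,-\tilde p)=\frac{(p-\tilde p)^2}{10},\qquad
    r(z_i,-p)=r(p,w_i)=\frac{(p-q_i)^2-e_i^2}{10}.
\end{equation}
Each of these values is either zero or at least $\varepsilon^2/10$. At every other pair of sample values that is not an atom of $P_0$, the value of $r$ is within $O(\varepsilon_0)$ of one of the positive values in Lemma~\ref{lem:potentials}. We may therefore fix $\varepsilon_0$ so that
\begin{equation}
\label{ineq:gap}
    r=0\quad\text{or}\quad r\ge\varepsilon^2/10
\end{equation}
at every pair of sample values, the only zeros being the atoms and the zeros of \eqref{eq:reduced}.

For each $i$, the zeros of \eqref{eq:reduced} form a cycle of length six on the six values with index $i$. This cycle has two perfect matchings. The pairings on which $r$ vanishes identically are thus
\[
    \gamma_\sigma:=mP_0+\sum_{i=1}^k\Bigl(\delta_{(p_i^{\sigma_i},\,-p_i^{\sigma_i})}+\delta_{(z_i,\,-p_i^{-\sigma_i})}+\delta_{(p_i^{-\sigma_i},\,w_i)}\Bigr),
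    \qquad\sigma\in\{\pm1\}^k.
\]

The last step of the construction replaces each $z_i$ by $z_i+\xi_i$, in order to cancel the terms of $Q(\gamma_\sigma)$ that are linear in $\sigma$. We keep the notation $\gamma_\sigma$ for the displaced pairings.

\begin{lemma}
\label{lem:switches}
For sufficiently large $C$ one can compute, in polynomial time, rational displacements $\xi_i=O(k/m)$ and a rational number $Q_*$ such that
\[
    Q(\gamma_\sigma)=Q_*-\Bigl(\sum_{i=1}^k\sigma_ie_i\Bigr)^2
    \qquad\text{for all }\sigma\in\{\pm1\}^k.
\]
\end{lemma}

\begin{proof}
Consider displacements that preserve the order of the sample values, and let $\bar H$ be the average of the functions $H_{\gamma_\sigma}$. Comparing the two matchings with index $i$ gives
\[
    H_{\gamma_\sigma}=\bar H+\frac12\sum_i\sigma_if_i,\qquad f_i:=1_{R_i}-1_{S_i},
\]
where
\[
    R_i:=[p_i^+,z_i+\xi_i)\times[-p_i^+,-p_i^-),\qquad
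    S_i:=[p_i^-,p_i^+)\times[-p_i^-,w_i).
\]
For $i<j$ the sets $R_i\cap R_j$, $S_i\cap S_j$, and $S_i\cap R_j$ are empty, while $R_i\cap S_j$ is a rectangle with sides $2e_i$ and $2e_j$. Hence $\langle f_i,f_j\rangle=-4e_ie_j$, and
\[
    Q(\gamma_\sigma)=Q_*+\sum_i\sigma_i\langle\bar H,f_i\rangle-\Bigl(\sum_i\sigma_ie_i\Bigr)^2,
\]
where $Q_*:=\|\bar H\|^2+\sum_i(\frac14\|f_i\|^2+e_i^2)$. It remains to choose $\xi$ so that the quantities
\[
    \ell_i(\xi):=\frac{\langle\bar H,f_i\rangle}{2e_i}
    =\int_{p_i^+}^{z_i+\xi_i}\bar H(s,-q_i)\,ds-\int_{-p_i^-}^{w_i}\bar H(q_i,t)\,dt
\]
all vanish.

By \eqref{ineq:lipschitz} we have $|\bar H-mH_0|\le3k$. Moreover
\[
    \alpha(z_i)-\alpha(p_i^+)=\frac{e_i}{5}=\beta(w_i)-\beta(-p_i^-),
\]
so the contributions of $mH_0$ to $\ell_i(0)$ cancel and $\ell_i(0)=O(k)$.

As long as the order is preserved, the values of the step function $\bar H$ do not depend on $\xi$, and $\ell_i$ is affine in $\xi$. The coefficient of $\xi_i$ is the value of $\bar H(\cdot,-q_i)$ just to the left of the $i$th displaced point, which is within $3k$ of $4m$. For $j\ne i$, the coefficient of $\xi_j$ is either zero or minus the jump of that function at a single observation, so it is at most $1$ in absolute value. Thus
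\[
    \ell(\xi)=\ell(0)+(4mI+B)\xi,
\]
where the absolute row sums of $B$ are at most $4k$.

For $m\ge2k$ this affine map has a unique zero, and it satisfies $\max_i|\xi_i|=O(k/m)$. The $z_i$ are $3\varepsilon/20$ apart, so this zero preserves the order when $C$ is large. It is found in polynomial time by solving a rational linear system, after which $Q_*$ is a finite rational sum with polynomially many terms.
\end{proof}

From now on the samples are the displaced ones.

\begin{lemma}
\label{lem:rigidity}
For sufficiently large $C$, every pairing that maximizes $Q$ is one of the $\gamma_\sigma$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a maximizing pairing. Remove the at most $6k$ pairs that contain an additional value, and pair arbitrarily the base values left without partners. This produces a measure $mP$, where $P$ has the marginals of $P_0$ and $\tv{\gamma-mP}\le9k$. All the functions $H$ under consideration vanish outside $[-\eta,\Lambda]^2$. By \eqref{ineq:lipschitz} and Lemma~\ref{lem:base},
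\[
    Q(\gamma)\le m^2Q(P_0)-\kappa m^2\tv{P-P_0}+O(mk).
\]
Also $Q(\gamma)\ge Q(\gamma_\sigma)=m^2Q(P_0)+O(mk)$. It follows that $m\tv{P-P_0}=O(k)$, and hence $|H_\gamma-mH_0|=O(k)$. Expanding the square gives
\[
    Q(\gamma)=2m\langle H_\gamma,H_0\rangle-m^2Q(P_0)+O(k^2).
\]

Up to a constant determined by the samples, $\langle H_\gamma,H_0\rangle$ is the integral against $\gamma$ of $\int_x^\infty\!\int_y^\infty H_0$. This integrand differs from $c(x,y)$ by a function of $x$ plus a function of $y$. Since $c$ is Lipschitz, undoing the $k$ displacements changes $\int c\,d\gamma$ by $O(k^2/m)$. Let $r(\gamma)$ be the sum of $r$ over the pairs of $\gamma$, evaluated at the undisplaced values. We obtain
\[
    Q(\gamma)=Q_1-2m\,r(\gamma)+O(k^2),
\]
where $Q_1$ depends only on the samples.

The same expansion holds for $\gamma_\sigma$, with $r(\gamma_\sigma)=0$. Maximality therefore gives $r(\gamma)=O(k^2/m)=O(1/(Ck^2))$. For large $C$ this is less than $\varepsilon_0^2/(10k^2)$. By \eqref{ineq:gap}, $r$ vanishes at every pair of $\gamma$.
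\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rational number $\dCov_n^2(x,y_\pi)$ is computable in polynomial time, so the two problems belong to NP and coNP respectively.

Given an instance of \textsc{Partition}, construct the samples above. They have $O(k^4)$ entries, each with polynomially many bits. By Lemmas~\ref{lem:switches} and~\ref{lem:rigidity},
\[
    \max_\gamma Q(\gamma)=Q_*-\frac{\varepsilon^2}{4A^2}\,\min_{\sigma}\Bigl(\sum_i\sigma_ia_i\Bigr)^2.
\]
By Lemma~\ref{lem:partition} and \eqref{eq:identity}, the instance is solvable if and only if $\M_n^2\ge4Q_*/n^2$. If it is not solvable, the minimum equals $4$ and is attained at $\sigma^0$. Thus $\gamma_{\sigma^0}$ is a maximizing pairing if and only if the instance is not solvable.

Listing the samples in the order prescribed by $\gamma_{\sigma^0}$, clearing denominators, and rescaling the threshold accordingly proves both parts.
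\end{proof}

The ties in these samples play no essential role in part (i). Moving every value by at most $\theta$ changes $Q$ by $O(n^3\theta)$, while the maximum in an unsolvable instance falls short of $Q_*$ by $\varepsilon^2/A^2$. Ties can therefore be broken at the cost of polynomially many further bits, with the threshold for $Q$ placed in the middle of this gap.

\section{Approximation of the maximum}
\label{sec:approximation}

Let $H^\uparrow$ and $H^\downarrow$ be the functions $H$ of the comonotone and countermonotone couplings of $F$ and $G$, and let $D^\uparrow$ and $D^\downarrow$ be the distance covariances of these couplings. For every coupling $\gamma$, the Fr\'echet--Hoeffding bounds give
\begin{equation}
\label{ineq:frechet}
    H^\downarrow\le H_\gamma\le H^\uparrow,\qquad H^\downarrow\le0\le H^\uparrow.
\end{equation}
In particular $H_\gamma^2\le(H^\uparrow)^2+(H^\downarrow)^2$. Weak compactness of the set of couplings and dominated convergence show that the maximum defining $\M$ is attained. The same bound tells us how well sorting performs.

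\begin{proposition}\leavevmode
\label{prop:sorting}
\begin{enumerate}[label=(\roman*)]
    \item $\M^2(F,G)\le(D^\uparrow)^2+(D^\downarrow)^2$, and so $\M(F,G)\le\sqrt2\,\max\{D^\uparrow,D^\downarrow\}$.
    \item The constant $\sqrt2$ cannot be lowered, even if $G$ is symmetric.
    \item If both $F$ and $G$ are symmetric, then $\M(F,G)=D^\uparrow=D^\downarrow$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows by integrating the preceding bound.

\medskip
\noindent\textbf{(ii).} Let $Y$ take the values $-1,0,1$ with probabilities $p,1-2p,p$, where $0<p\le1/3$, and let $X=|Y|$. By \eqref{eq:identity},
\[
    \dCov^2(X,Y)=8p^2(1-2p)^2,\qquad
    (D^\uparrow)^2=(D^\downarrow)^2=4p^2\bigl((1-2p)^2+4p^2\bigr).
\]
The ratio tends to $2$ as $p\to0$.

\medskip
\noindent\textbf{(iii).} Center both laws at zero. For $s,t>0$ put $u:=\Pr(X>s)$ and $v:=\Pr(Y>t)$. Suppose that $u\le v$, the other case being symmetric. For almost all $(s,t)$, the sum of the four values $H_\gamma^2(\pm s,\pm t)$ is a sum of two terms
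\[
    (a-uv)^2+(b-uv)^2,
\]
one for each of the events $\{X>s\}$ and $\{X<-s\}$. Here $a$ and $b$ are the probabilities of the intersections of that event with $\{Y>t\}$ and $\{Y<-t\}$.

On the triangle $a,b\ge0$, $a+b\le u$, this convex function is largest at $(u,0)$ and $(0,u)$, because $v\le1/2$. Both monotone couplings attain these points for both events. Integrating over $s,t>0$ completes the proof.
\end{proof}

To go beyond the factor $\sqrt2$ we separate the scales of the ranks by the shifting technique of Hochbaum and Maass \cite{Hochbaum1985}. We solve the problem approximately at each scale and then merge the solutions.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Sort both samples and let $\mu_i:=x_{i+1}-x_i$ and $\nu_j:=y_{j+1}-y_j$. For a permutation $\pi$,
\[
    Q(\pi)=\sum_{1\le i,j<n}\mu_i\nu_jH_\pi(i,j)^2,\qquad
    H_\pi(i,j):=\#\{l\le i:\pi(l)\le j\}-\frac{ij}{n}.
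\]
Let $\pi^*$ be a maximizer. Define the \emph{depth} of the cell $(i,j)$ by $d(i,j):=\min\{i,j,n-i,n-j\}$. The bounds \eqref{ineq:frechet} hold here with the identity and the reversal as the extreme permutations, and $H^\uparrow-H^\downarrow=d$. Hence $|H_\pi|\le d$ for every $\pi$, and
\begin{equation}
\label{ineq:envelope}
    \mathcal E:=\sum_{i,j}\mu_i\nu_j\,d(i,j)^2
    \le2\sum_{i,j}\mu_i\nu_j\bigl((H^\uparrow)^2+(H^\downarrow)^2\bigr)\le4Q(\pi^*).
\end{equation}

Let $K:=\lceil148/\delta\rceil$. Divide the depths into the ranges $[K^g,K^{g+1})$, $g\ge0$. For some residue class of $g$ modulo $K$, the cells in the corresponding ranges contribute at most $\mathcal E/K$ to $\mathcal E$. Discard these cells. The remaining depths lie in $O(\log n)$ windows $[a_h,b_h)$ with
\[
    b_h\le K^{K-1}a_h,\qquad a_{h+1}=Kb_h.
\]
Let $Q_h$ and $\mathcal E_h$ be the parts of $Q$ and $\mathcal E$ that come from window $h$.

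The $h$th \emph{frame} is the set of points of $\{1,\dots,n\}^2$ that have a coordinate at most $b_h$ or greater than $n-b_h$. It contains at most $4b_h$ pairs $(l,\pi(l))$ of any permutation. If $(i,j)$ belongs to window $h$, then one of its four quadrants lies in this frame. Up to a sign and an additive constant, $H_\pi(i,j)$ is the number of pairs in that quadrant.

\medskip
\noindent\textbf{One window.} Consider the pairs of $\pi^*$ in the $h$th frame. List their coordinates on one axis in increasing order, and make every $(\lfloor a_h/K\rfloor+1)$th of them a singleton interval. Also cut the axis after $b_h$ and after $n-b_h$, when these lie in $\{1,\dots,n-1\}$. Doing this on both axes divides each of them into at most $8K^K+3$ intervals. The frame is a union of boxes of the resulting grid, and every interval that is not a singleton carries at most $a_h/K$ frame pairs.

Suppose that $\pi$ has the same number of pairs as $\pi^*$ in each box. A quadrant lying in the frame splits at most one interval on each axis, and it never splits a singleton. Therefore $|H_\pi-H_{\pi^*}|\le2a_h/K\le2d/K$ throughout window $h$, which gives
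\[
    Q_h(\pi)\ge Q_h(\pi^*)-4\mathcal E_h/K.
\]
For fixed $K$ there are polynomially many grids of this size and tables of box counts. The algorithm constructs one permutation for each table whose margins are the lengths of the intervals, and keeps a permutation $\pi_h$ with the largest value of $Q_h$. This permutation satisfies the last inequality.

\medskip
\noindent\textbf{Merging.} Take the windows in increasing order. At stage $h$, accept each pair of $\pi_h$ in the $h$th frame unless one of its coordinates has already been used. At the end, complete the accepted pairs arbitrarily to a permutation $\pi$.

Before stage $h$ at most $4\sum_{h'<h}b_{h'}\le8a_h/K$ pairs have been accepted, so at most $16a_h/K$ pairs are rejected at that stage. Let $(i,j)$ belong to window $h$, and suppose for definiteness that its depth is $i$. Every pair $(l,\pi_h(l))$ with $l\le i$ lies in the frame, so $\pi(l)=\pi_h(l)$ for all but at most $16a_h/K$ of these indices. Thus $|H_\pi-H_{\pi_h}|\le16d/K$ at $(i,j)$. The other three cases are symmetric. It follows that
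\[
    Q_h(\pi)\ge Q_h(\pi_h)-32\mathcal E_h/K.
\]

The discarded cells contribute at most $\mathcal E/K$ to $Q(\pi^*)$. Summing over the windows and using \eqref{ineq:envelope}, we obtain
\[
    Q(\pi)\ge Q(\pi^*)-\frac{37\mathcal E}{K}\ge(1-\delta)Q(\pi^*).
\]
The theorem follows from \eqref{eq:identity} on taking square roots.
\end{proof}

\section{Normalized measure of dependence}
\label{sec:normalization}

The normalization of \cite{Camkiran2023} has a counterpart for given marginals. For $X\sim F$ and $Y\sim G$, define
\[
    J^*(X,Y):=\frac{\dCov(X,Y)}{\M(F,G)}
\]
when both variables are nondegenerate, and $J^*(X,Y):=0$ otherwise. For signed covariances the analogous normalization is classical; see \cite{Fissler2023}. Let $J_n^*$ be the value of $J^*$ at the empirical law of a sample of $n$ pairs.

\begin{proposition}\leavevmode
\label{prop:normalization}
\begin{enumerate}[label=(\roman*)]
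    \item $\dCor(X,Y)\le J^*(X,Y)\le1$.
    \item $J^*(X,Y)=0$ if and only if $X$ and $Y$ are independent.
    \item Any two nondegenerate marginals have a coupling with $J^*=1$.
    \item Under i.i.d. sampling, $J_n^*\to J^*(X,Y)$ a.s.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{ineq:cauchy-schwarz}, part (ii) from \eqref{eq:identity}, and part (iii) from the attainment of the maximum.

For (iv), let $X,\tilde X,Y$ be defined on one probability space. By the Cauchy--Schwarz inequality,
\[
    \operatorname{cov}^2\bigl(1_{X\le s}-1_{\tilde X\le s},\,1_{Y\le t}\bigr)
    \le\E\bigl|1_{X\le s}-1_{\tilde X\le s}\bigr|\;G(t)\bigl(1-G(t)\bigr).
\]
Integrating over $(s,t)$ and using the triangle inequality in \eqref{eq:identity} gives
\[
    \bigl|\dCov(X,Y)-\dCov(\tilde X,Y)\bigr|^2\le2\,\E|X-\tilde X|\;\E|Y-Y'|.
\]
The same bound holds with the roles of the two variables exchanged. By gluing couplings, we see that both $\dCov$ and $\M$ are continuous in the Wasserstein distance of order one. Empirical laws converge a.s. in that distance, which proves (iv) when $\M(F,G)>0$. The degenerate case is immediate.
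\end{proof}

Among quotients of $\dCov$ by a positive function of the marginals, only $J^*$ has maximum $1$ for every pair of nondegenerate marginals. Theorems~\ref{thm:main} and~\ref{thm:scheme} describe the computational cost of this property.

\begin{corollary}
For rational data written in binary, it is coNP-complete to decide whether $J_n^*=1$. For each fixed $\delta\in(0,1)$, the statistic $J_n^*$ can be computed to relative error $\delta$ in polynomial time.
\end{corollary}

\section{Concluding remarks}
\label{sec:concluding-remarks}

The maximum distance covariance has a closed form when only the support diameters are prescribed \cite{Camkiran2023}. When the marginals are prescribed, computing it exactly is NP-hard, already for real samples. Sorting comes within a factor $\sqrt2$, and any fixed accuracy can be reached in polynomial time. Since a line embeds isometrically in every Euclidean space, the hardness persists in all dimensions. The approximation results use the order of the line.

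Two limitations remain. The reduction uses numbers with polynomially many bits, so it does not show that the problem is strongly NP-hard. Also, the degree of the polynomial in Theorem~\ref{thm:scheme} grows rapidly as $\delta$ decreases. We do not know whether there is an algorithm whose running time is polynomial in both the input size and $1/\delta$.

\end{document}
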